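\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx}
\usepackage[round]{natbib}

\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\ci}{\perp\!\!\!\perp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Identification via Potential Residuals]{Identifying Features of Heterogeneous Treatment Effects in Randomized Experiments: A Short Proof via Potential Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main identification result of Chernozhukov, Demirer, Duflo and Fern\'andez-Val. The result states that two linear regressions each recover the \textit{best linear predictor} of the treatment effect and the \textit{sorted group average effects} from an arbitrary machine learning proxy. Our proof treats the regression residual as an outcome of the experiment. The normal equations of either regression say that the effect of the treatment on this outcome is orthogonal to the chosen predictors, and that effect is the error made in predicting the individual treatment effect. One chain of four equalities therefore covers both regressions and both targets under the original assumptions. The same device yields the oracle property of the associated causal learners.
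\end{abstract}

\maketitle

\section{Introduction}

Researchers who run randomized experiments often want to know for whom a treatment works. Machine learning (ML) can propose an answer from a long list of baseline covariates, but the answer may be biased or mostly noise. \citet{CDDF}, henceforth CDDF, showed how to draw reliable conclusions from it anyway. They hold the ML prediction fixed, call it a proxy, and study summaries of the true effect defined through that proxy.

Their method rests on an identification result for two summaries: (1) the \textit{Best Linear Predictor} (BLP) of the effect given the proxy, and (2) the \textit{Sorted Group Average Treatment Effects} (GATES), which average the effect within bins of the proxy. Each summary can be read off a weighted regression, or off a regression of Horvitz-Thompson (HT) transformed variables, even when the regression is misspecified. These four assertions are Theorems 3.1--3.3 of CDDF, and we refer to them together as the main theorem.\footnote{Numbering and references to specific passages follow the arXiv version of the lecture. The results of CDDF on aggregation across sample splits and on learning rates are separate statements, which we do not revisit.}

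This paper proves the four assertions at once. The original proofs decompose the outcome into a baseline, an effect and a noise term, and evaluate the resulting cross moments case by case. We leave the residual in one piece and ask how it would change if the unit's treatment were switched. Randomization is then used in a single step, and no moment of an individual term has to be computed.

Section \ref{sec:model} sets up the model, explains the idea and discusses earlier work. Section \ref{sec:id} states the main theorem. Section \ref{sec:further} applies the idea to causal learners, and Section \ref{sec:conclusion} concludes. The Appendix contains the proofs, none of which invokes a result of CDDF.

\section{The Potential Residuals Approach}\label{sec:model}

\subsection{Model and Notation}
We work in the setting of CDDF. A unit has covariates $Z$, a treatment $D\in\{0,1\}$ and potential outcomes $Y(0)$ and $Y(1)$, of which $Y=Y(D)$ is observed. Throughout,
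\begin{equation}\label{eq:design}
D\ci (Y(0),Y(1))\mid Z,\qquad p:=\Pr[D=1\mid Z]\in[p_0,p_1]\subset(0,1),\qquad \Ep Y^2<\infty .
\end{equation}
Both potential outcomes are square integrable, since $\Ep Y^2=\Ep[pY(1)^2+(1-p)Y(0)^2]$. The conditional average treatment effect (CATE) is
$$
s_0:=\Ep[Y(1)-Y(0)\mid Z].
$$
We omit the argument from functions of $Z$ such as $p$ and $s_0$. The weight and the HT transform are
\begin{equation}\label{eq:H}
w:=\frac{1}{p(1-p)},\qquad H:=w(D-p)=\frac{D}{p}-\frac{1-D}{1-p}.
\end{equation}
The ML proxies $B$ for the baseline outcome and $S$ for the CATE are fixed functions of $Z$. In applications they come from an independent auxiliary sample, on which one conditions. Nothing is assumed about their accuracy.

\subsection{Our Approach}
A regression residual depends on the treatment, so it has two potential values $R(0)$ and $R(1)$, just as the outcome does. We call them \textit{potential residuals}. Controls enter both values equally and drop out of the difference $R(1)-R(0)$. So does any centering of the treatment indicator. What remains is the true individual effect minus the fitted one.

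The transform $H$ turns an average of an observed variable into an average of the difference between its potential values. Hence we only need to recognize the normal equations as statements about $HR(D)$. For the weighted regression, this is the definition of $H$. For the HT regression, it follows from
\begin{equation}\label{eq:recip}
H\cdot(D-1+p)=1,
\end{equation}
which one checks by setting $D=1$ and $D=0$. That is, $1/H$ is itself a centered treatment indicator, with center $1-p$ in place of $p$.

\subsection{Relationship to the Literature}
The ingredients are classical. Inverse probability weighting is due to \citet{HT}, and \citet{AI} used the transformed outcome $HY$ to learn the CATE. Subtracting a candidate effect from the outcome, and requiring the remainder to be uncorrelated with the centered treatment, is the principle of g-estimation \citep{RMN,Robins}.

Apart from CDDF, the closest work is \citet{Boruvka}. They showed that weighted least squares with a centered treatment is robust to a misspecified baseline, and they described its limit when the effect model is also wrong. The cancellation of the controls in our proof is the same phenomenon. The modified covariate method of \citet{Tian} and \citet{Chen} uses the center $1/2$. \citet{Knaus}, \citet{MDV} and \citet{Fisher} compared CATE learners by writing them as weighted regressions of transformed outcomes. In particular, Lemma 1 of \citet{MDV} gives the projection property of the HT regression without controls. We go in the opposite direction and undo the transformation. An equivalent form of \eqref{eq:recip}, namely $HD-1=(1-p)H$, occurs in the proof of Theorem 5.1 of CDDF, though not in their identification proofs.

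Our contribution is the argument, which combines \eqref{eq:recip} with potential residuals to make the two regressions one case. We are not aware of an earlier proof of the theorem in this form.

\section{Main Identification Result}\label{sec:id}

\subsection{Targets and Strategies}
Each target is associated with a vector $T$ of functions of $Z$.

\begin{definition}[BLP and GATES]
The BLP of $s_0$ given $S$ is $\beta_1+\beta_2(S-\Ep S)$, where
$$
\beta_1:=\Ep s_0,\qquad \beta_2:=\Cov(s_0,S)/\Var(S).
$$
Its associated vector is $T=(1,S-\Ep S)'$. Given a partition of $\mathbb R$ into intervals $I_1,\dots,I_K$, the GATES are
$$
\gamma_k:=\Ep[s_0\mid G_k],\qquad G_k:=\{S\in I_k\},\qquad k=1,\dots,K.
$$
Their associated vector is $T=(1(G_1),\dots,1(G_K))'$.
\end{definition}

Let $X_1$ be any vector of functions of $Z$, to be used as controls. For the BLP, CDDF take $X_1=(1,B,p,pS)'$.

\subsection*{Strategy A: Weighted Residual Regression}
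Project $Y$ on $X_1$ and $(D-p)T$ with weight $w$:
\begin{equation}\label{eq:A}
Y=\alpha_0'X_1+(D-p)\alpha'T+\epsilon,\qquad \Ep[w\epsilon X_1]=0,\quad \Ep[w\epsilon(D-p)T]=0 .
\end{equation}

\subsection*{Strategy B: HT Regression}
Project $HY$ on $HX_1$ and $T$ without weights:
\begin{equation}\label{eq:B}
HY=H\mu_0'X_1+\mu'T+\upsilon,\qquad \Ep[\upsilon HX_1]=0,\quad \Ep[\upsilon T]=0 .
\end{equation}

\subsection{Identification}
Both projections exist when $X_1$ and $T$ are square integrable. The following theorem shows that their coefficients on $T$ are those of the projection of the CATE on $T$.

\begin{theorem}[Identification of BLP and GATES]\label{thm:main}
Suppose that \eqref{eq:design} holds, $X_1$ and $T$ are square integrable vectors of functions of $Z$, and $\Ep TT'$ is nonsingular. Then all solutions of \eqref{eq:A} and \eqref{eq:B} satisfy
\begin{equation}\label{eq:main}
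\alpha=\mu=(\Ep TT')^{-1}\Ep[Ts_0].
\end{equation}
In particular, $\alpha=\mu=(\beta_1,\beta_2)'$ for the BLP vector $T$, and $\alpha=\mu=(\gamma_1,\dots,\gamma_K)'$ for the GATES vector $T$.
\end{theorem}

\begin{remark}[The Original Assumptions]
Theorem \ref{thm:main} contains Theorems 3.1--3.3 of CDDF. In addition to \eqref{eq:design}, those theorems assume that the full regressor vector in \eqref{eq:A} or \eqref{eq:B} has a finite, nonsingular second moment matrix. Since $|D-p|$ and $|H|$ are bounded away from zero, $X_1$ and $T$ are then square integrable. Also, $\Ep TT'$ is nonsingular, because a linear relation among the entries of $T$ would give one among the regressors. We need no rank condition on $X_1$, so the controls $(1,B,p,pS)'$ are allowed when $p$ is constant.
\end{remark}

\begin{remark}[What Is Simplified]
The original proof for Strategy A substitutes a regression model for $Y$ and shows that three cross moments vanish. It then computes the conditional variance of $D$, checks that the two treatment regressors are orthogonal, and evaluates two ratios of moments. Parallel calculations are made for Strategy B and for the GATES. One can also deduce the theorem from Theorem 5.1 of CDDF, whose proof uses a separate three-term orthogonal decomposition for each strategy.

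The most economical version of these calculations that we know conditions on $Z$ and uses three facts: $\Ep[H\mid Z]=0$, $\Ep[HD\mid Z]=1$ and $\Ep[HY\mid Z]=s_0$. Our proof has the length and form of the usual verification of the third fact alone, with the residual in place of $Y$. All of these arguments are elementary, so the gain lies in the number of steps and cases.
\end{remark}

\section{Further Consideration: The Losses of Causal Learners}\label{sec:further}

CDDF also use the objective functions of the two regressions to train proxies. We can treat both through one family. Let the center $q$ be a function of $Z$ with values in a compact subset of $(0,1)$. For functions $b$ and $s$ of $Z$, define
$$
L_q(b,s):=\Ep\left[\frac{H}{D-q}\,\{Y-b-(D-q)s\}^2\right].
$$
The weight $H/(D-q)$ is positive, and equals the weight of \citet{Boruvka} divided by $q(1-q)$. By \eqref{eq:H} and \eqref{eq:recip}, the two losses of CDDF are
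$$
L_p(b,s)=\Ep\big[w\{Y-b-(D-p)s\}^2\big],\qquad L_{1-p}(b,s)=\Ep\big[(HY-Hb-s)^2\big].
$$
Their Theorem 5.1 consists of the cases $q=p$ and $q=1-p$ of the next result.

\begin{theorem}[Oracle Property]\label{thm:loss}
Suppose that \eqref{eq:design} holds and that $b$ and $s$ are square integrable. Let $b_0:=\Ep[Y(0)\mid Z]$. Then
$$
L_q(b,s)=\Ep\big[(s_0-s)^2\big]+\Ep\left[\frac{(b_0+qs_0-b)^2}{q(1-q)}\right]+C_q,
$$
where $C_q$ is finite and does not depend on $(b,s)$. Hence, for every $b$, the loss $L_q(b,s)$ and the oracle loss $\Ep[(s_0-s)^2]$ have the same minimizers over any class of square integrable functions $s$.
\end{theorem}

\begin{remark}[Same Estimand, Different Estimators]\label{rem:est}
The center drops out of the target but stays in the residual, so it can affect sampling variance. The sample analogs of Strategies A and B are therefore not first-order equivalent in general, contrary to the comment ``Comparison A vs.\ B'' in CDDF. Appendix \ref{app:further} gives an example.
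\end{remark}

\section{Conclusion and Extensions}\label{sec:conclusion}

The two regressions of CDDF identify the BLP and GATES for the same reason: their normal equations are those of the infeasible regression of $Y(1)-Y(0)$ on $T$. The proof extends without change to the regression of $Y$ on $X_1$ and $(D-q)T$ with weight $H/(D-q)$, for any center $q$ as in Section \ref{sec:further}. The centers $p$, $1-p$ and $1/2$ give Strategy A, Strategy B and the modified covariate method, respectively.

\appendix

\section{Proofs for Section \ref{sec:id}}

\subsection*{Proof of Theorem \ref{thm:main}}
Let $(\theta_0,\theta,q)$ be $(\alpha_0,\alpha,p)$ for Strategy A and $(\mu_0,\mu,1-p)$ for Strategy B. Define the potential residuals
$$
R(d):=Y(d)-\theta_0'X_1-(d-q)T'\theta,\qquad d\in\{0,1\}.
$$
They are square integrable functions of $(Z,Y(0),Y(1))$. The variable $HR(D)$ equals $w(D-p)\epsilon$ for Strategy A by \eqref{eq:H}, and equals $\upsilon$ for Strategy B by \eqref{eq:recip}. The last normal equation of either strategy thus gives
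\begin{align*}
0=\Ep[THR(D)]
&=\Ep\left[T\left\{\frac{D}{p}R(1)-\frac{1-D}{1-p}R(0)\right\}\right]\\
&=\Ep[T\{R(1)-R(0)\}]
=\Ep[T\{Y(1)-Y(0)-T'\theta\}],
\end{align*}
where the third equality holds because $\Ep[D\mid Z,Y(0),Y(1)]=p$. By the definition of $s_0$, this says $\Ep[Ts_0]=(\Ep TT')\theta$, which is \eqref{eq:main}.

For the BLP, $\Ep TT'=\diag(1,\Var(S))$ and $\Ep[Ts_0]=(\Ep s_0,\Cov(s_0,S))'$. For the GATES, $\Ep TT'$ is diagonal with entries $\Pr(G_k)$, and $\Ep[Ts_0]$ has entries $\Ep[s_01(G_k)]$. \qed

\section{Deferred Discussion and Proofs for Section \ref{sec:further}}\label{app:further}

\subsection*{Proof of Theorem \ref{thm:loss}}
Let $R(d):=Y(d)-b-(d-q)s$. Averaging over $D$ given $(Z,Y(0),Y(1))$ as before, and then rearranging the squares, we obtain
$$
L_q(b,s)=\Ep\left[\frac{R(1)^2}{1-q}+\frac{R(0)^2}{q}\right]
=\Ep\big[\{R(1)-R(0)\}^2\big]+\Ep\left[\frac{\{qR(1)+(1-q)R(0)\}^2}{q(1-q)}\right].
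$$
The expressions in braces are $Y(1)-Y(0)-s$ and $qY(1)+(1-q)Y(0)-b$. Given $Z$, their means are $s_0-s$ and $b_0+qs_0-b$, and their variances do not involve $(b,s)$. Write each conditional second moment as a squared mean plus a variance, and collect the variance terms in $C_q$. \qed

\subsection*{Example for Comment \ref{rem:est}}
Let $Z=(B,S,p)$ have independent coordinates, with $B$ and $S$ uniform on $\{-1,1\}$ and $p$ uniform on $\{1/3,2/3\}$. Let $Y(d)=dS$, $X_1=(1,B,p,pS)'$ and $T=(1,S)'$, so that $\beta_1=0$ and $\beta_2=1$. The variables $1,B,p,pS,S$ are linearly independent. Both regressions have the nonsingular population Gram matrix $\diag(\Ep[wX_1X_1'],\mathrm{Id}_2)$, computed with weight $w$ for Strategy A.

Consider the estimators $\widehat\alpha_2$ and $\widehat\mu_2$ of $\beta_2$ from $n$ independent observations. Centering $S$ at its sample mean changes neither. Since $Y=pS+(D-p)S$, Strategy A fits the data exactly, and $\widehat\alpha_2=1$ with probability tending to one. For Strategy B, \eqref{eq:recip} gives $HY=H(1-p)S+S$, so
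$$
\upsilon=H\{(1-p)S-\mu_0'X_1\}.
$$
We have $\Ep\upsilon^2>0$, because $(1-p)S$ is not in the span of $X_1$. All variables are bounded and $S^2=1$, so the central limit theorem for least squares gives $\sqrt n(\widehat\mu_2-1)\to_d N(0,\Ep\upsilon^2)$. The two limit laws therefore differ. The comparison in CDDF replaces a sample Gram matrix by its expectation, and the error from that step is in general of order $n^{-1/2}$, which is not negligible.

\end{document}
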